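# The Large-System Sum Capacity of Overloaded Binary CDMA at Low SNR per User and Bounded SNR per Chip

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the large-system sum capacity of an overloaded synchronous Code Division Multiple Access (CDMA) channel with binary inputs, optimally chosen binary signatures and white Gaussian noise. The result holds when the Signal-to-Noise Ratio (SNR) per chip is below an arbitrary constant and the SNR per user is below a threshold depending on that constant. This range contains every load greater than one at sufficiently low SNR, and every SNR per chip at sufficiently heavy load. In it, the capacity equals the replica formula for Welch-bound-equality spreading, and submatrices of Hadamard matrices attain it. The main step is an upper bound, valid in the same range at every finite size, for all real signatures of equal energy and all independent binary inputs. The bound shows separately the losses caused by unequal eigenvalues, by fourth powers of cross-correlations, and by biased inputs.

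## 1. Introduction

When a CDMA system has more users than chips, the signatures cannot be orthogonal, and the designer must decide how they are to interfere. For Gaussian inputs the best choice is classical. For binary inputs, to our knowledge, the best large-system rate has not been determined at any load greater than one and positive noise variance. This paper determines it in an unbounded range of loads and noise levels. We first review earlier work. Throughout, there are $n$ users and $m$ chips, $\beta=n/m$ is the load, $\sigma^{-2}$ is the SNR per user, and $\rho=\beta/\sigma^2$ is the SNR per chip.

Rupf and Massey [2] proved that Welch-Bound-Equality (WBE) signatures are optimal for Gaussian inputs, with rate $\frac1{2\beta}\log(1+\rho)$ per user. In that problem only the spectrum of the signature matrix matters. With binary inputs the singular vectors matter too. Tanaka [3] predicted the binary-input rate for matrices with independent random entries. His formula was established in part in [4] and [5], and then for Gaussian entries in [6] and [7].

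Alishahi, Marvasti, Aref and Pad [1] studied the maximum of the sum capacity over all binary signature matrices. They obtained lower bounds by choosing the matrix at random, and upper bounds under a conjecture on the best input distribution. For Gaussian noise their asymptotic upper bound is the smaller of one bit and the Gaussian-input rate. Their bounds do not meet. Good matrices of small size were sought numerically in [8].

Takeda, Uda and Kabashima [9] extended the replica calculation to orthogonally invariant random matrices. Kitagawa and Tanaka [10] noted that the optimal signatures for non-Gaussian inputs were unknown, and showed that the WBE spectrum maximizes the replica formula. Li, Fan, Sen and Wu [11] proved the formula for invariant ensembles at high temperature. Dudeja, Sen and Lu [12] showed that message passing behaves in the same way on many structured matrices with generic singular vectors. These works leave open whether a matrix with specially designed singular vectors can do better.

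We show that it cannot, provided that $\rho<\rho_0$ and $\sigma\ge\sigma_0(\rho_0)$, where $\rho_0$ is arbitrary. The resulting formula is exact at each fixed $(\beta,\sigma)$ in this range. We do not compute $\sigma_0$, and the range includes neither high SNR per user nor unbounded loads at a fixed $\sigma$.

The difficulty comes from matrices that are only slightly structured. Their loss is proportional to a sum of fourth powers of cross-correlations, which may be an arbitrarily small multiple of $n$. Every error term must therefore be bounded by a small fraction of the loss itself. We achieve this for an estimator of the adaptive Thouless–Anderson–Palmer (TAP) type [13]–[15] on an arbitrary deterministic matrix. The tools are the cavity method and the Gaussian calculus behind second-order Poincaré inequalities [16], [17].

Section 2 gives the model and the formula. Section 3 proves the lower bound by known methods. Section 4, the main part of the paper, gives the upper bound, whose central inequality is proved in Appendices A–D. Section 5 derives the limit and compares it with earlier bounds. Section 6 concludes.

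## 2. Preliminaries

### 2.1. The sum capacity

The received vector is

$$Y=\frac1{\sqrt m}AX+\sigma Z, \tag{1}$$

where $A$ is the $m\times n$ signature matrix and $Z$ is standard Gaussian. The inputs $X_i\in\{\pm1\}$ are independent, with means $\mu_i$. As in [1], the sum capacity is

$$C(m,n,\sigma^2)=\max_{A\in\{\pm1\}^{m\times n}}\ \max_{\mu\in[-1,1]^n} I(X;Y). \tag{2}$$

Logarithms are natural. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

### 2.2. A single-user formula

Let $I_0(z)$ and $\mathsf m(z)$ be the mutual information and the Minimum Mean Square Error (MMSE) of a uniform bit in the channel $\sqrt z\,X+Z$. It is known [18], [19] that $I_0'=\mathsf m/2$, $\mathsf m(z)\le 1/(1+z)$ and $-1\le\mathsf m'\le0$. For $0\le z\le\frac12$ and $r\ge0$, put

$$\mathsf e(z,r)=\frac{\mathsf m(z+r)}{1-z\,\mathsf m(z+r)}.$$

Then $0<\mathsf e\le1$, $\mathsf e(0,0)=1$ and $|\partial_z\mathsf e|\le4$. Suppose that

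$$\beta\ge1,\qquad \sigma^2\ge\max\{2,8\rho\}. \tag{3}$$

The right side of the equation

$$z=\frac1{\sigma^2+(\beta-1)\,\mathsf e(z,r)} \tag{4}$$

is then a contraction of $[0,\sigma^{-2}]$. At its unique fixed point, define

$$c^*(\beta,\rho,r)=I_0(z+r)-\frac12\log(1+z\mathsf e)+\frac1{2\beta}\log(1+\rho\mathsf e). \tag{5}$$

We write $c^*(\beta,\rho)$ when $r=0$. This is the prediction of [9], [10] for the WBE spectrum, in different variables.

If $z$ and $\mathsf e$ are regarded as free variables, (5) is stationary in both at the fixed point. Hence $\partial_rc^*=\frac12\mathsf m(z+r)$ and $\partial_\rho c^*=\mathsf e/(2\beta(1+\rho\mathsf e))$. For $r=0$ and fixed $\beta$, express the gap to the Gaussian-input rate as a function of $\vartheta=\rho/(1+\rho)$:

$$d(\vartheta)=\frac{\log(1+\rho)}{2\beta}-c^*(\beta,\rho),\qquad d(0)=0,\qquad d'(\vartheta)=\frac1{2\beta}\,\frac{1-\mathsf e}{1-\vartheta(1-\mathsf e)}. \tag{6}$$

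## 3. A Lower Bound for the Sum Capacity

We combine the area argument of [4] with the iteration of [14], [15]. We need the following special case of [12, Theorem 2].

**State evolution.** Let $\Psi$ be a sequence of deterministic symmetric $n\times n$ matrices of bounded norm. Assume that the entries of $\Psi$ and of $\Psi^2-s_nI$ are $O(n^{-1/2+\delta})$ for every $\delta>0$, where $s_n\to s>0$. Conjugate $\Psi$ by a diagonal matrix of independent uniform signs. Independently, let $\mathsf a_1,\dots,\mathsf a_n$ be i.i.d. vectors whose law has finite moments and is determined by them. Put $v^0=0$ and $v^k=\Psi\phi_k(v^{k-1},\mathsf a)$. Here $\phi_k$ acts coordinatewise and is continuous, polynomially bounded and uniformly Lipschitz in its first argument. Let $\mathsf v_0=0$, and let $\mathsf v_k$ be centered Gaussian, independent of $\mathsf a_1$, with variance $s\,\mathbb E\phi_k(\mathsf v_{k-1},\mathsf a_1)^2$. Assume $\mathbb E\,\partial_1\phi_k(\mathsf v_{k-1},\mathsf a_1)=0$ for all $k$. Then, for each fixed $k$, the empirical law of $(v_i^k,\mathsf a_i)$ converges weakly in probability to that of $(\mathsf v_k,\mathsf a_1)$.

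**Theorem 1:** If $\beta>1$ and (3) holds, then

$$\liminf_{n\to\infty,\ n/m\to\beta}\ \frac1nC(m,n,\sigma^2)\ge c^*(\beta,\rho).$$

**Proof:** Paley's construction gives a Hadamard matrix of order $p+1$ for every prime $p\equiv3\pmod 4$. The ratio of consecutive such primes tends to one, and deleting a user costs at most $\log2$. We may therefore assume that $n$ is the order of a Hadamard matrix.

By Hoeffding's inequality, we can choose $m$ of its rows to form a matrix $A$ for which all entries of $\Psi=A^TA/m-I$ are $O(\sqrt{\log n/n})$. Since the rows are orthogonal,

$$\Psi^2=(n/m-1)I+(n/m-2)\Psi.$$

Thus state evolution applies with $s=\beta-1$. We use uniform inputs, for which changing the signs of columns has no effect on the mutual information.

Up to a change in $\sigma$ that costs $o(n)$, observing $Y$ is equivalent to observing $Ax$, where $x=X+Z/\sqrt\rho$ and $Z$ is now $n$-dimensional. Suppose that the receiver also sees $U=\sqrt r\,X+Z'$. Starting from $\hat x^0=0$ and $1/z_1=\sigma^2+\beta-1$, it can compute

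$$y^k=x+\Psi(x-\hat x^{k-1}),\qquad \hat x^k=\frac{\tanh(z_ky^k+\sqrt r\,U)-z_k\mathsf m(z_k+r)\,y^k}{1-z_k\mathsf m(z_k+r)},$$

where the $z_k$ are obtained by iterating (4).

Suppose that the limiting law of $y^k-X$ is Gaussian with variance $1/z_k$, as it is for $k=1$. Then $\hat x^k$ has mean derivative zero in $y^k$, and each coordinate of $x-\hat x^k$ has limiting second moment $1/\rho+\mathsf e(z_k,r)$. The next variance is therefore

$$1/\rho+(\beta-1)\big(1/\rho+\mathsf e(z_k,r)\big)=1/z_{k+1}.$$

By induction, the estimate $\tanh(z_ky^k+\sqrt r\,U)$ has limiting error $\mathsf m(z_k+r)$ per user. Letting $k\to\infty$ gives

$$\limsup\tfrac1n\,\mathrm{mmse}(X\mid Y,U)\le 2\,\partial_rc^*(\beta,\rho,r).$$

The I-MMSE relation [18] gives $I(X;Y)=n\log2-\frac12\int_0^\infty\mathrm{mmse}(X\mid Y,U)\,dr$. The integrand is at most $n\,\mathsf m(r)$, and $c^*(\beta,\rho,\infty)=\log2$. Fatou's lemma finishes the proof. ∎

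## 4. An Upper Bound for the Sum Capacity

An upper bound on $I(X;Y)$ amounts to a lower bound on $D(Y)$, the relative entropy of $Y$ from the Gaussian law with the same mean and covariance. We obtain it from an inequality for the Fisher information $J$.

### 4.1. An inequality for the Fisher information

Fix $0<\theta<1$ and suppose that $|\mu_k|\le\frac12$ for all $k$. Let $x_k$ be $\sqrt\theta\,(X_k-\mu_k)$ plus an independent centered Gaussian variable of variance $1-\theta+\theta\mu_k^2$. Thus $x_k$ has variance one.

Let $n\ge m$. Let $V\ne0$ be an $m\times n$ matrix such that $N=V^TV$ satisfies $N\preceq I$ and $N_{ii}\le\varepsilon$ for all $i$. With $\tilde Z$ standard Gaussian, put

$$Y_V=Vx+(I-VV^T)^{1/2}\tilde Z.$$

Choose an orthogonal projection $P$ of rank $m$ with $PN=N$, and define

$$\gamma=\frac{\operatorname{tr}N}{n},\qquad \nu=\frac{\operatorname{tr}N}{m},\qquad B=N-\gamma I,\qquad \Xi=N-\nu P,\qquad S=\sum_{i\ne j}B_{ij}^4,$$

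$$\mathcal D=S+\|\Xi\|_F^2+\varepsilon^{-1}\sum_iB_{ii}^2+\varepsilon|\mu|^2.$$

**Proposition 1:** There are $\varepsilon_0>0$ and $C$, depending only on $\theta$, such that for $\varepsilon\le\varepsilon_0$ and $\vartheta=\theta\nu$,

$$J(Y_V)-m\ \ge\ 2n\,\vartheta\,d'(\vartheta)+\tfrac23\theta^4S-C\sqrt\varepsilon\,\mathcal D. \tag{7}$$

The proof is given in Appendices A–D.

De Bruijn's identity [20] gives $D(Y_V)=\int_0^1\big(J(Y_{\sqrt uV})-m\big)\frac{du}{2u}$. When $(V,\varepsilon)$ is replaced by $(\sqrt uV,u\varepsilon)$, the quantity $S$ becomes $u^4S$ and $\mathcal D$ becomes at most $u\mathcal D$. Hence

$$D(Y_V)\ \ge\ n\,d(\theta\nu)+\tfrac1{12}\theta^4S-C\sqrt\varepsilon\,\mathcal D. \tag{8}$$

### 4.2. Arbitrary signature matrices

For a real signature matrix $A$, put $G=A^TA/(m\sigma^2)$ and $M=G(I+G)^{-1}$, and define

$$\Pi=\frac m2\log(1+\rho)-\frac12\log\det(I+G),\qquad Q=\sum_{i\ne j}M_{ij}^4.$$

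For columns of squared length $m$, the quantity $\Pi$ is nonnegative and vanishes exactly for WBE signatures. The numbers $M_{ij}$ are the cross-correlations of the signatures after whitening.

**Theorem 2:** For every $\rho_0>0$ there are constants $C$ and $\sigma_0\ge2C$ with the following property. Let $n\ge m$, $\sigma\ge\sigma_0$ and $\rho\le\rho_0$. Then, for every real $m\times n$ matrix $A$ with columns of squared length $m$, and all independent binary inputs,

$$I(X;Y)\le n\,c^*(\beta,\rho)-\Big(1-\frac C\sigma\Big)\Big(\Pi+\frac Q{12}+\frac12\sum_iM_{ii}\min\{\mu_i^2,\tfrac14\}\Big). \tag{9}$$

In particular, $C(m,n,\sigma^2)\le n\,c^*(\beta,\rho)$.

**Proof:** All constants depend only on $\rho_0$, and we take $\sigma_0$ large enough for (3).

*Step 1: Large biases.* We first reduce to $|\mu_i|\le\frac12$, by a weak form of a result of [21]. In the decomposition $I(X;Y)=I(X_i;Y)+I(X;Y\mid X_i)$, the second term does not depend on $\mu_i$. Let one symbol of user $i$ have probability $0<p\le\frac14$, and put $a=p/(1-p)\le\frac13$. Let $1+v$ be the ratio of the output density given that symbol to the unconditional density, so that $-1\le v\le1/a$. With $k(u)=u\log u-u+1$,

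$$\partial_pI(X_i;Y)=\mathbb E\,[k(1+v)-k(1-av)].$$

If $v\le0$, then $k(1+v)\ge v^2/2\ge k(1-av)$. If $v>0$, then $k(1+v)\ge v^2/(2+2v)\ge a^2v^2\ge k(1-av)$. So clipping each $\mu_i$ to $[-\frac12,\frac12]$ cannot decrease $I(X;Y)$.

*Step 2: Restoring the variance.* Put $\bar A=A/(\sigma\sqrt m)$ and scale the output to $\bar AX+Z$. Gradually add to each $X_i$ a Gaussian variable of variance $\mu_i^2$, and call the final output $Y'$. Throughout this process the covariance is at most $I+\bar A\bar A^T$, so the Fisher information matrix is at least $(I+\bar A\bar A^T)^{-1}$. By de Bruijn's identity, the entropy grows by at least $\frac12\sum M_{ii}\mu_i^2$. Thus

$$I(X;Y)\le\frac m2\log(1+\rho)-\Pi-\frac12\sum_iM_{ii}\mu_i^2-D(Y'). \tag{10}$$

*Step 3: Large eigenvalues.* Let

$$\theta=\frac{\rho_0+1}{\rho_0+2},\qquad\varphi(\lambda)=\min\Big\{\frac{\lambda}{\theta(1+\lambda)},1\Big\}.$$

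After $Y'$ is centered and whitened, the signatures have Gram matrix $M$. Attenuate the eigendirections in which $M$ exceeds $\theta$, and add Gaussian noise to keep the covariance equal to $I$. The result has the law of $Y_V$ with $N=\varphi(G)$. Data processing gives $D(Y')\ge D(Y_V)$. Since $N\preceq G/\theta$, inequality (8) applies with $\varepsilon=1/(\theta\sigma^2)$.

*Step 4: The error terms.* The eigenvalues $\lambda_1,\dots,\lambda_m$ of $\bar A\bar A^T$ have mean $\rho$. Therefore

$$\sum_l\min\{|\lambda_l-\rho|,|\lambda_l-\rho|^2\}\le C\,\Pi.$$

The function $\varphi$ is bounded, concave and Lipschitz, and it is smooth on $[0,\rho_0+1]$. It follows that $\nu\le\varphi(\rho)$ and

$$\|\Xi\|_F^2+\|M-\theta N\|_F^2+m\,(\varphi(\rho)-\nu)\le C\,\Pi. \tag{11}$$

Put $k_0=\varphi(\rho)/\rho$, which is bounded below. We have $N-k_0G=\bar A^TU\bar A$, where $U$ commutes with $\bar A\bar A^T$ and has eigenvalues $\varphi(\lambda_l)/\lambda_l-k_0=O(\min\{|\lambda_l-\rho|,1\})$. The columns of $\bar A$ have length $1/\sigma$, so

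$$\sum_iB_{ii}^2\le\sum_i(N_{ii}-k_0\sigma^{-2})^2\le\sigma^{-2}\|U\bar A\|_F^2\le C\sigma^{-2}\,\Pi.$$

Consequently $M_{ii}\ge\theta N_{ii}\ge\theta k_0/(2\sigma^2)$ for all but at most $C\sigma^2\Pi$ indices. This gives

$$\varepsilon|\mu|^2\le C\Big(\Pi+\sum_iM_{ii}\mu_i^2\Big). \tag{12}$$

The entries of $M-\theta N$ have absolute value at most $\sigma^{-2}$. By (11), their fourth powers sum to at most $C\sigma^{-4}\Pi$. Hölder's inequality then gives $|\theta^4S-Q|\le C\sigma^{-1}(Q+\Pi)$. Altogether,

$$\mathcal D\le C\Big(\Pi+Q+\sum_i M_{ii}\mu_i^2\Big).$$

Finally, (6) gives $0\le d'\le C/(\beta\sigma^2)$. By (11), replacing $n\,d(\theta\nu)$ by $n\,d(\rho/(1+\rho))$ costs at most $C\sigma^{-2}\Pi$. Substituting (8) into (10) now yields (9). ∎

## 5. Asymptotic Analysis

### 5.1. The sum capacity in the limit

**Theorem 3:** For every $\rho_0>0$ there is $\sigma_0$ such that, whenever $\sigma\ge\sigma_0$ and $1<\beta<\rho_0\sigma^2$,

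$$\lim_{n\to\infty,\ n/m\to\beta}\frac{C(m,n,\sigma^2)}n=I_0(z)-\frac12\log(1+z\mathsf e)+\frac1{2\beta}\log\Big(1+\frac{\beta\mathsf e}{\sigma^2}\Big). \tag{13}$$

Here $(z,\mathsf e)$ is the unique positive solution of

$$\frac1z=\sigma^2+(\beta-1)\mathsf e,\qquad\frac1{\mathsf e}=\frac1{\mathsf m(z)}-z.$$

The limit is unchanged if real signatures of the same energy are allowed.

**Proof:** Combine Theorems 1 and 2 with the continuity of $c^*$. ∎

**Corollary 1:** In the range of Theorem 3, any sequence of matrices and inputs that attains (13) satisfies $\Pi=o(n)$, $Q=o(n)$ and $\sum\mu_i^2=o(n)$.

**Proof:** Use (9), and apply (12) to the clipped means. ∎

**Example 1 (Kronecker products):** Let $A_0$ be a fixed binary matrix with more columns than rows, and let $A$ be its Kronecker product with a Hadamard matrix of growing order. Then $M$ consists of identical diagonal blocks. Each block is singular and has a positive diagonal, so $Q/n$ is a positive constant. In the range of Theorem 3 these signatures are strictly suboptimal, even if $A_0$ is WBE.

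### 5.2. Comparison with earlier bounds

The series $\mathsf m(z)=1-z+z^2-\frac53z^3+O(z^4)$ of [19] gives $1-\mathsf e=\frac23z^3+O(z^4)$. Integrating (6), we find that (13) equals

$$\frac1{2\beta}\log\Big(1+\frac\beta{\sigma^2}\Big)-\frac{1+O(\sigma^{-2})}{12\,(\beta+\sigma^2)^4}.$$

The first term is the asymptotic upper bound of [1]. In our range that bound is therefore never attained, and $d$ is the exact gap. The lower bounds of [1] and Tanaka's formula refer to matrices with independent entries. For these, $\Pi/n$ has a positive limit by the Marchenko–Pastur law, so their rate lies strictly below (13).

## 6. Conclusion

At low SNR per user and bounded SNR per chip, the large-system sum capacity of overloaded binary CDMA is given by (13). Partial Hadamard matrices with uniform inputs attain it. Real signatures, specially designed singular vectors and biased inputs bring no gain.

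Higher SNR remains open. Our proof uses the bound on $\rho$ twice: to smooth the inputs with part of the noise, and to make the equation for the estimator a contraction. Non-Gaussian noise, which is allowed in [1], is another natural next case.

## Appendix A

**Proof of Proposition 1: the estimator.** Constants in the appendices depend only on $\theta$, and $\varepsilon$ is sufficiently small. Note that $\gamma\le\varepsilon$.

*The inputs.* Write $x_k=T_k(Z_k)$, where $T_k$ is increasing and $Z_k$ is standard Gaussian. Every derivative $T_k^{(j)}$ with $j\ge1$ is bounded, and $|\partial_{\mu_k}T_k^{(j)}(z)|\le C_j(1+|z|)$ for $j\ge0$.

These bounds are clear on compact sets. For large positive $z$, recall that $x_k$ is a mixture of two Gaussians of equal variance, with weights $p_\pm$. Let $u$ be $T_k(z)$ standardized with respect to the upper component, let $\delta$ be the standardized distance between the means, and let $\mathsf q(u)=-\log\mathbb P(Z_k>u)$. Then $z-\delta\le u\le z$ and

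$$\mathsf q(z)=\mathsf q(u)-\log\big(p_++p_-e^{\mathsf q(u)-\mathsf q(u+\delta)}\big).$$

Here $\mathsf q'(u)\sim u$. The higher derivatives of $\mathsf q$, and all derivatives of the last term, are bounded. Implicit differentiation gives the claim. The other tail is symmetric.

Let $\varsigma_k=-p_k'(x_k)/p_k(x_k)$, where $p_k$ is the density of $x_k$, and let $\chi_k=x_k-\varsigma_k$. Then $\mathbb E\varsigma_k=0$, $\mathbb E\varsigma_kx_k=1$ and $\mathbb E\varsigma_kx_k^3=3$. The fourth cumulant of $x_k$ is $\kappa+O(\mu_k^2)$, where $\kappa=-2\theta^2$.

*The scalar model.* The value $\vartheta=\theta\nu$ corresponds to $\sigma^2=1/(\theta\gamma)-\beta$, which satisfies (3). Take $z$ and $\mathsf e$ from (4) with $r=0$, and put

$$\eta=\theta(1-\mathsf e)=O(\gamma),\qquad\tau=\gamma-\gamma^2-\gamma(\nu-\gamma)\eta,\qquad\alpha=\frac z{\gamma\sqrt\theta}.$$

Equation (4) becomes $\theta\gamma^2/z=\tau+(1-\theta)\gamma^2$, so $\alpha=\sqrt\theta+O(\varepsilon)$. Let $\mathsf x$ be an input with $\mu=0$, and let $\mathsf h$ be $\gamma\mathsf x$ plus an independent centered Gaussian variable of variance $\tau$. Then $\alpha\mathsf h$ has the form $zX+\sqrt zZ$. Define

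$$f(h)=\sqrt\theta\ \frac{\tanh(\alpha h)-\mathsf m(z)\,\alpha h}{1-z\,\mathsf m(z)}.$$

This function is odd and has bounded derivatives. It satisfies $|f'|\le(1+\theta)/2$, $f'(0)=O(\varepsilon)$ and $f'''(0)=\kappa+O(\varepsilon)$. Since $\mathbb E[X\mid\mathsf h]=\tanh(\alpha\mathsf h)$, Gaussian integration by parts gives

$$\mathbb Ef'(\mathsf h)=0,\qquad\mathbb E\,\mathsf xf(\mathsf h)=\mathbb Ef(\mathsf h)^2=\eta,\qquad\mathbb E\,\mathsf hf(\mathsf h)=\gamma\eta. \tag{A1}$$

*The estimator.* Put $g=V^TY_V=Nx+L\tilde Z$, where $LL^T=K:=N-N^2$. Define $h$ by

$$h=g-B\bar f,\qquad\bar f=f(h)-\mathbb Ef(h), \tag{A2}$$

with $f$ acting coordinatewise. Since $\|B\|\le1$, this equation is a contraction in $L^2$. Its solution is a smooth Lipschitz function of $g$, and $\mathbb Eh=0$. Let

$$\Delta_1=\mathbb E[\chi\bar f^T]-\eta I,\qquad\Delta_2=\mathbb E[\bar f\bar f^T]-\eta I,\qquad\Delta_3=\mathbb E\nabla_g\bar f,\qquad\Omega_j=\operatorname{tr}(N\Delta_j).$$

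The matrix $\Delta_3$ is symmetric. Integration by parts in $x$ and $\tilde Z$ gives

$$\mathbb E[g\bar f^T]=N(\eta I+\Delta_1+\Delta_3). \tag{A3}$$

Every smooth Lipschitz vector field $u$ satisfies $J\ge2\,\mathbb E\operatorname{div}u-\mathbb E|u|^2$. Take $u=\lambda(Y_V-V\bar f)$ with $\lambda=1/(1-\nu\eta)$. Then

$$J(Y_V)\ge m\lambda+\lambda^2(2\Omega_1-\Omega_2)+2\lambda(\lambda-1)\Omega_3.$$

By (6), $m(\lambda-1)=2n\vartheta d'(\vartheta)$. Also $\lambda=1+O(\varepsilon)$. It therefore suffices to prove

$$\Omega_j=\frac{\kappa^2}6S+O(\sqrt\varepsilon\,\mathcal D)\quad(j=1,2),\qquad\Omega_3=O(\mathcal D). \tag{A4}$$

## Appendix B

**Removing one user.** Let $\omega=(Z_1,\dots,Z_n,\tilde Z)$, and let $\nabla$ be the gradient in $\omega$. With $w=h-\gamma x$, equation (A2) reads

$$w=B\xi+\zeta,\qquad\xi_k=T_k(Z_k)-f(\gamma T_k(Z_k)+w_k),\qquad\zeta=L\tilde Z+\text{a constant vector}. \tag{B1}$$

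The $i$th *cavity system* is obtained by replacing $\xi_i$ with a free parameter $y$. It does not involve $Z_i$. In Appendices B and C, a star marks the original system, which is recovered at $y=\xi_i^*$. Unstarred quantities belong to the cavity system, at $y=0$ unless stated otherwise.

We use several *copies* $(\omega,y),(\omega',y'),\dots$ of the variables. Random copies are jointly Gaussian, and each pair has a correlation $t\in[0,1]$ that does not depend on $i$, meaning that $\mathbb E\,\omega\omega'^T=tI$. A *local function* $\ell_k$ is a function of $(Z_k,w_k)$ in these copies that is bounded together with its derivatives. We write $U=\mathcal O(b)$ if $\|U\|_{L^p}\le C_pb$ for all finite $p$. For vectors this refers to the Euclidean norm.

We use Gaussian concentration, the $L^p$ Gaussian Poincaré inequality, and the covariance identity [17]

$$\operatorname{Cov}(U_1,U_2)=\int_0^1\mathbb E\,[\nabla U_1(\omega)\cdot\nabla U_2(\omega^t)]\,dt, \tag{B2}$$

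where $\omega^t$ has correlation $t$ with $\omega$.

### B.1. Derivatives

Let $F$ and $H$ be the diagonal matrices with entries $f'(h_k)$ and $(1-\gamma f'(h_k))T_k'(Z_k)$. In the cavity system their $i$th entries are set to zero. Define the symmetric matrix $R=(I+BF)^{-1}B=B-BFR$ and, for two copies, the matrix $\Gamma=\nabla w\,(\nabla w')^T$. Differentiating (B1) gives $\nabla w=(I-RF)[BH,\ L]$, $\partial_yw_k=R_{ki}$, and

$$dR=-R\,dF\,R,\qquad d\Gamma=-R\,dF\,\Gamma-\Gamma\,dF'R'+R\,d(HH')R'. \tag{B3}$$

The letter $W$ stands for any of the matrices $R$ and $\Gamma$, possibly a different one in each factor of a product.

The rows of $B,N,K,L$ have length $O(\sqrt\varepsilon)$. Hence, in both systems, $W$ and $\nabla w$ have bounded norm and rows of length $O(\sqrt\varepsilon)$. The columns of $W$ obey the same bound, and its entries are $O(\varepsilon)$. Since $\mathbb Ew^*=0$, concentration gives $w_k^*=\mathcal O(\sqrt\varepsilon)$ and shows that the $\xi_k^*$ are uniformly sub-Gaussian. Then $w_k=\mathcal O(\sqrt\varepsilon)$ as well, and

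$$f(h_k),\quad f'(h_k),\quad f''(h_k),\quad f'''(h_k)-\kappa\quad\text{are all }\mathcal O(\sqrt\varepsilon). \tag{B4}$$

In the $i$th cavity system, call a vector $(W_{ik})_{k\ne i}$ a *leg*. Let $\mathcal L_i^4$ be the sum of the fourth powers of the entries of all legs formed from the copies under consideration. Then $\mathcal L_i^4\le C\varepsilon^3$.

Let $\partial$ denote differentiation in one copy, either with respect to $y$ or along the vector $\nabla w_i$ of some copy. For $k\ne i$, each of $\partial Z_k$ and $\partial w_k$ is the $k$th entry of a leg times a local function. By (B3), $\partial W_{ij}$ is a sum of boundedly many terms $\sum_{k\ne i}W_{ik}^2\ell_kW_{kj}$. Likewise $\partial\partial W_{ii}$ is a sum of terms

$$\sum_{k\ne i}W_{ik}^4\,\ell_k\qquad\text{and}\qquad\sum_{k,l\ne i}W_{ik}^2\,\ell_k\,W_{kl}\,\ell_l\,W_{il}^2. \tag{B5}$$

Consequently,

$$\begin{aligned}|\partial(W_{ij}\ell_j)_{j\ne i}|&\le C\mathcal L_i^2,&|\partial W_{ii}|&\le C\sqrt\varepsilon\,\mathcal L_i^2,\\ |\partial\partial W_{ii}|&\le C\mathcal L_i^4,&|\partial\partial\partial W_{ii}|&\le C\mathcal L_i^5.\end{aligned} \tag{B6}$$

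The last bound follows by differentiating (B5), since $\|\partial W\|$ and $|\partial\ell_k|$ are at most $C\mathcal L_i$.

### B.2. The total error

Put $a_i=\mathbb ER_{ii}$, $\tau_i(t)=\operatorname{Cov}(w_i(\omega),w_i(\omega^t))$ and $\delta_i=\tau_i(1)-\tau$. The derivative $\dot\tau_i(t)$ equals $\mathbb E\Gamma_{ii}$ at correlation $t$. All these numbers are $O(\varepsilon)$. Let $\tau_{\rm av}(t)$ be the average of the $\tau_i(t)$, and define

$$\mathcal H=\sup_t\sum_i\big(\dot\tau_i(t)-\dot\tau_{\rm av}(t)\big)^2,$$

$$\mathcal E=\mathcal D+\mathcal H+\sum_i(a_i^2+\delta_i^2)+\sup_t\sum_i\mathbb E\,\mathcal L_i(\omega,\omega^t)^4.$$

We bound all errors by $\mathcal E$, and show in Appendix D that $\mathcal E\le C\mathcal D$.

The symbols $b_i$ denote nonnegative numbers with $\sum_ib_i^2\le C\mathcal E$. They may change from line to line and may depend on the correlations; averaging over correlations preserves the condition. In particular, $\sqrt\varepsilon|\mu_i|=O(b_i)$.

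**Lemma 1:** Uniformly for $y$ between $0$ and $\xi_i^*$ in each copy, $\mathcal L_i^2$ and $R_{ii}$ are $\mathcal O(b_i)$. Moreover,

$$W_{ii}-\mathbb EW_{ii}=\mathcal O(b_i),\qquad w_i^*-w_i=\mathcal O(b_i),\qquad\mathbb E\sum_{j\ne i}(W_{ij}-\mathbb EW_{ij})^4\le C\varepsilon^2b_i^2.$$

**Proof:** Let $\bar\nabla$ be the gradient in all variables of all copies, including $y$. By (B3), $|\bar\nabla W_{ij}|^2$ is bounded by a sum of terms $C\sum_{k\ne i}W_{ik}^2W_{kj}^2$. The matrix $(W_{kj}^2)$ has row and column sums $O(\varepsilon)$, so its norm is $O(\varepsilon)$. Thus

$$|\bar\nabla W_{ii}|\le C\mathcal L_i^2,\qquad\sum_{j\ne i}|\bar\nabla W_{ij}|^4\le C\varepsilon^2\mathcal L_i^4.$$

By Hölder's inequality, $|\bar\nabla\mathcal L_i^4|\le C\sqrt\varepsilon\,\mathcal L_i^4$. So either $\mathcal L_i$ vanishes identically or $\log\mathcal L_i$ is Lipschitz. Concentration then gives $\|\mathcal L_i\|_{L^p}\le C_p\|\mathcal L_i\|_{L^4}$. Changing $y$ multiplies $\mathcal L_i$ by at most $e^{C|\xi_i^*|}$, which has bounded moments. The other claims follow from the Poincaré inequality, (B6), and the formula $w_i^*-w_i=\int_0^{\xi_i^*}R_{ii}\,dy$. ∎

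**Lemma 2:** Take two copies with correlation $t$. Let $\phi$ be a smooth function of $(Z_i,Z_i',w_i^*,w_i'^*)$ that is polynomially bounded together with its derivatives.

(a) $W_{ii}^*=W_{ii}+\mathcal O(\sqrt\varepsilon\,b_i)$. As vectors indexed by $j\ne i$,

$$R_{ij}^*\ell_j^*=R_{ij}\ell_j+\mathcal O(b_i),\qquad\Gamma_{ij}^*=\Gamma_{ij}-\dot\tau_i(t)F_i'^*R'_{ij}+\mathcal O(b_i).$$

(b) The covariance of $\phi$ with the vector $(W_{ij}\ell_j)_{j\ne i}$ has length $O(b_i)$.

(c) $\mathbb E\phi$ changes by $O(b_i)$ if $(w_i^*,w_i'^*)$ is replaced by a centered Gaussian pair, independent of $(Z_i,Z_i')$, with variances $\tau_i(1)$ and covariance $\tau_i(t)$.

Parts (b) and (c) also hold with $(w_i,w_i')$ in place of $(w_i^*,w_i'^*)$.

**Proof:** Evaluate the cavity system at $y=\xi_i^*$. The resolvent identity and the chain rule give

$$R_{ij}^*=\frac{R_{ij}}{1+F_i^*R_{ii}},\qquad\nabla w_j^*=\nabla w_j+R_{ji}\big(H_i^*\nabla Z_i-F_i^*\nabla w_i^*\big).$$

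Solve the second equation for $j=i$ and take inner products, using $\nabla w_j\perp\nabla Z_i$. With $\varrho=|R_{ii}|+|R'_{ii}|$, we obtain

$$W_{ii}^*=W_{ii}+O(\varepsilon\varrho),\qquad\Gamma_{ij}^*=(1+O(\varrho))\Gamma_{ij}-\big(F_i'^*\Gamma_{ii}^*+O(\varrho)\big)R'_{ij}.$$

Moving $y$ and $y'$ to zero by (B6) and Lemma 1 proves (a).

For (b) and (c), Lemma 1 lets us replace $(w_i^*,w_i'^*)$ by $(w_i,w_i')$, whose mean is $O(b_i)$. We then average over $Z_i$ and $Z_i'$. Apply (B2) to the pair of copies, regarded as a linear image of a standard Gaussian vector. It expresses the covariance in (b) through derivatives $\partial(W_{ij}\ell_j)$, so (B6) proves (b).

The same identity shows that $(w_i,w_i')$ obeys Gaussian integration by parts with a random matrix in place of its covariance matrix. The entries of this matrix are weighted averages of variables $\Gamma_{ii}$. They have the correct means, and their fluctuations are $\mathcal O(b_i)$. Interpolating between the pair and its Gaussian counterpart with weights $\sqrt u$ and $\sqrt{1-u}$ proves (c). ∎

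Let $\pi$ be one of the functions $1,x,\varsigma$. The moments $\mathbb E\pi$ and $\mathbb E[\pi x]$ do not depend on $\mu_i$. So, for smooth $\psi$ with polynomially bounded derivatives, Taylor's formula gives

$$\big|\partial_{\mu_i}^j\,\mathbb E_{x_i}[\pi(x_i)\psi(\gamma x_i+w)]\big|\le C\varepsilon^2(1+|w|)^C\qquad(j=1,2). \tag{B7}$$

Together with Lemma 2(c), this gives

$$\mathbb E\,\pi(x_i)\psi(h_i^*)=\mathbb E\,\pi(\mathsf x)\psi(\mathsf h)+O(b_i). \tag{B8}$$

In particular, $\mathbb EF_i^*$ and $\mathbb Ef(h_i^*)$ are $O(b_i)$.

### B.3. Every leg is close to a multiple of a row of $B$

Let $T$ be the map $T_k$ for $\mu_k=0$, and put $q(t)=1-\nu+\nu\,\mathbb E\,T'(Z)T'(Z^t)$. By (B2), $\int_0^1q=1$.

**Lemma 3:**

(a) $\mathcal H+\sum_ia_i^2\le C\varepsilon\,\mathcal E$.

(b) $\mathbb E\sum_{j\ne i}(W_{ij}-qB_{ij})^4\le C\varepsilon^2b_i^2$, where $q=1$ for $W=R$, and $q=q(t)$ for $W=\Gamma$ at correlation $t$.

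(c) $\|\Delta_j\|_F^2\le C\mathcal E$ for $j=1,2,3$.

**Proof:** Write $\approx$ for equality up to a matrix of Frobenius norm $O(\sqrt{\mathcal E})$. Apply Lemma 2(a) and (b) row by row, and use Lemma 1 for the diagonal entries. Since $\mathbb EF_i^*=O(b_i)$,

$$\mathbb E[F^*R^*]\approx0,\qquad\Delta_3=\mathbb E[F^*-F^*R^*F^*]\approx0,\qquad\mathbb ER^*=B-B\,\mathbb E[F^*R^*]\approx B. \tag{B9}$$

In the same way,

$$\mathbb E[H^*H'^*R'^*]\approx\operatorname{diag}(\mathbb EH_i^*H_i'^*)\,B,\qquad\mathbb E[F^*\Gamma^*]\approx-\operatorname{diag}\big(\dot\tau_i(t)\,\mathbb EF_i^*F_i'^*\big)\,B.$$

Put $v_i=\mathbb EH_i^*H_i'^*+\dot\tau_i(t)\,\mathbb EF_i^*F_i'^*$. Let $v$ be the same expression in the Gaussian model of Lemma 2(c), with $\mu_i=0$ and with $\tau_{\rm av}$ in place of $\tau_i$. That lemma gives $\sum(v_i-v)^2\le C(\mathcal E+|\mu|^2)$. Hence $\operatorname{diag}(v_i)B\approx vB$. Also $v=\mathbb E\,T'(Z)T'(Z^t)+O(\varepsilon)$.

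Differentiating (B1) gives

$$\Gamma^*=K-KF'^*R'^*+BH^*H'^*R'^*-BF^*\Gamma^*.$$

Moreover, $N^2=\nu N+N\Xi$ implies

$$K=(1-\nu)N-N\Xi,\qquad B^2=(\nu-2\gamma)N+\gamma^2I+N\Xi. \tag{B10}$$

Combining these relations, we find scalars $q_1=q+O(\varepsilon)$ and $q_2$ such that

$$\mathbb EW^*=q_1B+q_2I+\mathcal Y,$$

with $q_2=0$ for $W=R$. The matrix $\mathcal Y$ is a sum of boundedly many terms $B\mathcal X$, $K\mathcal X$ and $N\mathcal X$ with $\mathcal X\approx0$. Therefore $\mathcal Y\approx0$ and $\sum\mathcal Y_{ii}^2\le C\varepsilon\mathcal E$. Since $\sum B_{ii}^2\le\varepsilon\mathcal D$, part (a) follows from Lemma 2(a).

By Lemma 2, the mean of a leg is within $O(b_i)$ of the corresponding part of the $i$th row of $\mathbb EW^*$. So it is within $O(b_i)$ of $(q_1B_{ij})_{j\ne i}$. The entries of the difference are $O(\varepsilon)$, so their fourth powers sum to $O(\varepsilon^2b_i^2)$. Together with Lemma 1, this proves (b).

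It remains to treat $\Delta_1$ and $\Delta_2$. Their diagonal entries are $O(b_i)$ by (A1) and (B8). By (B6), as vectors indexed by $j\ne i$,

$$f(h_j^*)=f(h_j)+\xi_i^*R_{ij}F_j+\mathcal O(b_i).$$

Multiply by $\chi_i$ or $\bar f_i$ and take expectations. By Lemma 2, the middle term gives a bounded multiple of the $i$th row of $\mathbb E[R^*F^*]$, up to $O(b_i)$. That matrix is $\approx0$ by (B9).

The first term is independent of $\chi_i$, which has mean zero. It is also a Lipschitz function of $\omega$, so its covariance matrix is bounded. In its covariance with $f(h_i^*)$, we may therefore replace $w_i^*$ by $w_i$ at a cost $O(b_i)$. By (B2), what remains is

$$\int_0^1\mathbb E\,[f'(\gamma x_i+w_i)\,\Gamma_{ij}F_j']\,dt.$$

This vector has length $O(b_i)$, by Lemma 2(b) and $\mathbb EF_i^*=O(b_i)$. ∎

## Appendix C

**A second-order expansion for one user.** Fix $i$, and write $w=w_i$, $r_j=\partial_y^jw_i$ and $S_i=\sum_{k\ne i}B_{ik}^4$. Call a number *negligible* if it is $O(\sqrt\varepsilon\,b_i^2)$.

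If $\ell_k=\mathcal O(\sqrt\varepsilon)$ is a local function, Lemma 3(b) gives

$$\mathbb E\sum_{k\ne i}W_{ik}^4\,\ell_k^2\le C\varepsilon b_i^2. \tag{C1}$$

We have $r_1=R_{ii}$, $\nabla r_1=-\sum_{k\ne i}R_{ik}^2f''(h_k)\nabla h_k$ and $r_2=-\sum_{k\ne i}R_{ik}^3f''(h_k)$. So (B4), (C1), the Poincaré inequality and Lemma 3(a) give

$$\|r_1\|_{L^2}\le C\sqrt\varepsilon\,b_i,\qquad\mathbb E|r_2|\le C\varepsilon\,b_i. \tag{C2}$$

Define $\mathcal TU(\omega)=\int_0^1\nabla w(\omega)\cdot\mathbb E[\nabla U(\omega^t)\mid\omega]\,dt$. By (B2),

$$\mathbb E[U\varphi(w)]=\mathbb EU\ \mathbb E\varphi(w)+\mathbb E[\mathcal TU\,\varphi'(w)]. \tag{C3}$$

The variable $\mathcal Tw$ is an average of variables $\Gamma_{ii}$, and each further application of $\mathcal T$ is an average of derivatives $\partial$. By (B6), the variables $\mathcal T^2w$, $\mathcal Tr_1$ and $r_2$ are $\mathcal O(\sqrt\varepsilon\,b_i)$. The variables $\mathcal T^3w$, $\mathcal T^2r_1$, $\mathcal Tr_2$ and $r_3$ are both $\mathcal O(b_i^2)$ and $\mathcal O(\varepsilon^{3/2}b_i)$.

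**Lemma 4:** Up to negligible errors,

$$\mathbb Er_3=\mathbb E\,\mathcal Tr_2=-\kappa S_i,\qquad\mathbb E\,\mathcal T^2r_1=\mathbb E\,\mathcal T^3w=-\tfrac12\kappa S_i.$$

**Proof:** Regard $\xi_k$ as a function of $\mathsf u_k=(Z_k,w_k)$. From (B1),

$$d^2w_j=\sum_{k\ne i}R_{jk}\,D^2\xi_k[d\mathsf u_k,d\mathsf u_k],$$

$$d^3w_j=\sum_{k\ne i}R_{jk}\Big(D^3\xi_k[d\mathsf u_k,d\mathsf u_k,d\mathsf u_k]+3D^2\xi_k[d\mathsf u_k,(0,d^2w_k)]\Big).$$

By (B4), all second and third partial derivatives of $\xi_k$ vanish up to $\mathcal O(\sqrt\varepsilon)$, with three exceptions. To the same accuracy, $\partial_Z^2\xi_k=T_k''$, $\partial_Z^3\xi_k=T_k'''$ and $\partial_w^3\xi_k=-\kappa$.

The four quantities are averages of terms of the form (B5). By (C1) and the Cauchy–Schwarz inequality, a term with a local factor $\mathcal O(\sqrt\varepsilon)$ has negligible mean. This removes every double sum. Indeed, two second derivatives are joined by a matrix $W_{kl}$ only if one of them is taken at least once with respect to $w$. In the single sums, Lemma 3(b) and Hölder's inequality let us replace each leg by $qB_{ik}$. We may also replace $H_k$ by $T_k'$.

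Since $\partial_yZ_k=0$, surviving terms with $T_k''$ or $T_k'''$ occur only in $\mathcal T^3w$. They are exactly the terms that arise when $w$ is replaced by $\sum_{k\ne i}B_{ik}x_k+\zeta_i$. By (C3), their total mean is one sixth of the fourth cumulant of this variable. This is $\kappa S_i/6$ up to a negligible error, because $\sum_{i\ne k}B_{ik}^4\mu_k^2\le C\varepsilon^2\mathcal E$.

Each term with $\partial_w^3\xi_k$ contributes $-\kappa S_i$ times an integral over correlations. To compute these integrals, note that $\nabla\,\mathbb E[U(\omega^t)\mid\omega]=t\,\mathbb E[\nabla U(\omega^t)\mid\omega]$. The factor is $1$ for $r_3$, and $\int q=1$ for $\mathcal Tr_2$. For $\mathcal T^2r_1$ it is

$$\iint t_1\,q(t_1)q(t_1t_2)\,dt_1dt_2=\tfrac12.$$

In $\mathcal T^3w$ the third derivative can fall on either gradient in $\mathcal Tw$, which gives

$$\iiint\big[t_1^2t_2\,q(t_1)q(t_1t_2)q(t_1t_2t_3)+t_2\,q(t_1)q(t_2)q(t_2t_3)\big]\,dt_1dt_2dt_3=\tfrac16+\tfrac12.$$

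Hence $\mathbb E\,\mathcal T^3w$ equals $(\frac16-\frac23)\kappa S_i$ up to a negligible error. ∎

Let $\phi=\pi(x)\psi(h)$, with $\pi$ and $\psi$ as in (B7). Assume that $\psi$ is even if $\pi=1$ and odd otherwise. Define

$$\langle\phi\rangle=\sum_i\mathbb E\,\pi(x_i)\psi(h_i^*)-n\,\mathbb E\,\pi(\mathsf x)\psi(\mathsf h),$$

and extend this notation by linearity.

**Lemma 5:** We have

$$\langle\phi\rangle=\Phi_\tau\sum_i\delta_i+\Phi_a\sum_ia_i+\Lambda S+O\Big(\sqrt\varepsilon\,\mathcal E+\sum_i\delta_i^2\Big).$$

The coefficients are computed in the scalar model: $\Phi_\tau=\frac12\mathbb E[\pi\psi'']$, $\Phi_a=\mathbb E[\pi\,(\mathsf x-f)\,\psi']$, and

$$\Lambda=-\kappa\Big(\tfrac18\mathbb E[\pi]\,\psi''''(0)+\tfrac12\mathbb E[\pi\mathsf x]\,\psi'''(0)+\tfrac12\mathbb E[\pi\mathsf x^2]\,\psi''(0)+\tfrac16\mathbb E[\pi\mathsf x^3]\,\psi'(0)\Big).$$

**Proof:** Put $\xi=x_i-f(\gamma x_i+w)$, so that $\xi_i^*-\xi=\mathcal O(b_i)$. Taylor's formula in $y$, (B6) and (C2) give

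$$w_i^*-w=r_1\xi+\tfrac12r_2\xi^2+\tfrac16r_3\xi^3+\text{a remainder of negligible }L^{3/2}\text{ norm}.$$

They also give $\|w_i^*-w\|_{L^{3/2}}=O(\sqrt\varepsilon\,b_i)$, and hence $\mathbb Ew=O(\sqrt\varepsilon\,b_i)$. By this bound and Lemma 1, the quadratic term in the expansion of $\psi(h_i^*)$ has negligible mean. Since $x_i$ is independent of the cavity system, up to a negligible error

$$\mathbb E\,\pi(x_i)\psi(h_i^*)=\mathbb E\,[\phi_0(w)+r_1\phi_1(w)+r_2\phi_2(w)+r_3\phi_3(w)],$$

where $\phi_0=\mathbb E_{x_i}[\pi\,\psi(\gamma x_i+w)]$ and $\phi_j=\frac1{j!}\mathbb E_{x_i}[\pi\,\xi^j\,\psi'(\gamma x_i+w)]$ for $j\ge1$.

Let $\tilde w$ be an independent Gaussian variable with the mean and variance of $w$. Put

$$w_{(u)}=\mathbb Ew+\sqrt u\,(w-\mathbb Ew)+\sqrt{1-u}\,(\tilde w-\mathbb Ew).$$

Repeated use of (C3) gives

$$\begin{aligned}
\mathbb E\phi_0(w)&=\mathbb E\phi_0(\tilde w)+\int_0^1\Big(\tfrac{\sqrt u}2\,\mathbb E\,\mathcal T^2w\ \mathbb E\phi_0'''(w_{(u)})+\tfrac u2\,\mathbb E[\mathcal T^3w\,\phi_0''''(w_{(u)})]\Big)du,\\
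\mathbb E[r_1\phi_1(w)]&=a_i\,\mathbb E\phi_1(w)+\mathbb E\,\mathcal Tr_1\ \mathbb E\phi_1'(w)+\mathbb E[\mathcal T^2r_1\,\phi_1''(w)],\\
\mathbb E[r_2\phi_2(w)]&=\mathbb Er_2\ \mathbb E\phi_2(w)+\mathbb E[\mathcal Tr_2\,\phi_2'(w)].
\end{aligned}$$

*The Gaussian terms.* The value $\mathbb E\phi_0(\tilde w)$ is an even function of the pair $(\mu_i,\mathbb Ew)$. By (B7), it equals $\mathbb E\,\pi(\mathsf x)\psi(\mathsf h)+\Phi_\tau\delta_i+O(\delta_i^2)$, up to a negligible error. Because $\mathbb E\pi$ and $\mathbb E[\pi x]$ do not depend on $\mu_i$, the $\mu_i$-derivatives of $\phi_1$ and $\phi_1'$ carry a factor $\varepsilon$. Lemma 2(c) therefore gives $\mathbb E\phi_1(w)=\Phi_a+O(b_i)$. Multiplied by $a_i$, this error is negligible by Lemma 3(a).

*The odd terms.* When $\mu_i=0$, the functions $\phi_0'''$, $\phi_1'$ and $\phi_2$ are odd. By Lemma 2(c), the means of the first two are $O(b_i)$, so their terms are negligible. The mean of the third is $O(b_i+|\mu_i|)=O(b_i/\sqrt\varepsilon)$. Its term is negligible by (C2).

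*The remaining terms.* By (B4), up to $\mathcal O(\sqrt\varepsilon+|\mu_i|)$ the factors $\phi_0''''$, $\phi_1''$, $\phi_2'$ and $\phi_3$ equal

$$\mathbb E[\pi]\psi''''(0),\qquad\mathbb E[\pi\mathsf x]\psi'''(0),\qquad\tfrac12\mathbb E[\pi\mathsf x^2]\psi''(0),\qquad\tfrac16\mathbb E[\pi\mathsf x^3]\psi'(0).$$

The resulting errors are $O(\sqrt\varepsilon\,b_i^2+|\mu_i|\varepsilon^{3/2}b_i)$, which is negligible. Lemma 4 now gives $\Lambda S_i$. Summing over $i$ completes the proof. ∎

## Appendix D

**End of the proof of Proposition 1.** We return to the original system and omit the stars. Up to $O(\sqrt\varepsilon)$, the coefficients of Lemma 5 are as follows.

| $\phi$ | $h^2$ | $\varsigma h$ | $\chi h$ | $\varsigma f$ | $hf$ | $\chi f$ | $f^2$ |
|---|---|---|---|---|---|---|---|
| $\Phi_\tau$ | $1$ | $0$ | $0$ | $0$ | $0$ | $0$ | $0$ |
| $\Phi_a$ | $0$ | $1$ | $0$ | $0$ | $0$ | $0$ | $0$ |
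| $\Lambda$ | $-\kappa$ | $-\kappa/2$ | $-\kappa^2/6$ | $-\kappa^2/2$ | $-\kappa^2/2$ | $0$ | $0$ |

By (A2), $N\bar f=\gamma\bar f+g-h$. Also $\mathbb E\chi_ig_i=0$. Together with (A1), (A3) and integration by parts, these give the exact identities

$$\begin{aligned}
\Omega_1&=\gamma\langle\chi f\rangle-\langle\chi h\rangle,&\operatorname{tr}\Delta_2&=\langle f^2\rangle-|\mathbb Ef(h)|^2,\\
\Omega_3&=\langle\varsigma f\rangle,&\Omega_2&=\gamma\operatorname{tr}\Delta_2+\Omega_1+\Omega_3-\langle hf\rangle.
\end{aligned} \tag{D1}$$

Next, $\operatorname{tr}(BN)=\operatorname{tr}B^2=n\gamma(\nu-\gamma)+\|\Xi\|_F^2$. Expanding $h=g-B\bar f$ and using the definition of $\tau$ gives

$$\begin{aligned}
\langle\varsigma h\rangle&=-\operatorname{tr}(BN\Delta_3),\\
\langle h^2\rangle&=-\eta\|\Xi\|_F^2-2\operatorname{tr}\big(BN(\Delta_1+\Delta_3)\big)+\operatorname{tr}(B^2\Delta_2).
\end{aligned} \tag{D2}$$

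Put $\mathcal U=|\sum\delta_i|+|\sum a_i|$. Since $\delta_i=O(\varepsilon)$, Lemma 3(a) gives

$$\sum_i\delta_i^2\le\mathcal H+\frac1n\Big(\sum_i\delta_i\Big)^2\le C\varepsilon(\mathcal E+\mathcal U). \tag{D3}$$

By (B8), $|\mathbb Ef(h)|^2\le C\mathcal E$. So Lemma 5 and the table show that all four quantities in (D1) are $O(\mathcal E+\sqrt\varepsilon\,\mathcal U)$.

In (D2), substitute $BN=(\nu-\gamma)N+N\Xi$ and the expression (B10) for $B^2$. Lemma 3(c) gives $|\operatorname{tr}(N\Xi\Delta_j)|\le C\mathcal E$. Thus $\langle h^2\rangle$ and $\langle\varsigma h\rangle$ are also $O(\mathcal E+\sqrt\varepsilon\,\mathcal U)$. The first two columns of the table now give $\mathcal U\le C(\mathcal E+\sqrt\varepsilon\,\mathcal U)$, and hence $\mathcal U\le C\mathcal E$.

Lemma 3(b) bounds the last term in the definition of $\mathcal E$ by $C(S+\varepsilon^2\mathcal E)$. With Lemma 3(a) and (D3), this yields $\mathcal E\le C\mathcal D+C\varepsilon\mathcal E$. Since $\mathcal E$ is finite, $\mathcal E\le C\mathcal D$.

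Finally, apply Lemma 5 to (D1) once more. Up to $O(\sqrt\varepsilon\,\mathcal D)$,

$$\Omega_1=\frac{\kappa^2}6S,\qquad\Omega_3=\langle hf\rangle=-\frac{\kappa^2}2S,\qquad\Omega_2=\frac{\kappa^2}6S.$$

This is (A4). ∎
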